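# SCALAR VERSUS MATRIX CONSTRAINTS IN CONSTRAINED DISSIPATIVITY: THE THRESHOLDS √2 AND √3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The peak gain of a linear system of order $n$ on a frequency interval equals its $\mathcal L_2$ gain under an $n\times n$ matrix integral constraint, the same for all outputs. We study how far this constraint can be simplified. For a controllable system without poles on the interval, one scalar constraint is constructed that overestimates the gain of every output by a factor of at most $\sqrt3$, and at most $\sqrt2$ if there is one input. Both constants are sharp among integral quadratic constraints that admit all harmonic motions in the interval. In the worst case, any smaller fixed factor requires exponentially many constraints, or a matrix constraint of size proportional to $n$. For $\sqrt2$ this is proved for static constraints. For $\sqrt3$ the examples have many inputs, and filters with $o(n)$ states are also allowed. Exponentially many scalar constraints suffice for every factor greater than one.

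**Keywords.** S-procedure, generalized KYP lemma, constrained dissipativity, integral quadratic constraint, lower bound.

## 1. Introduction

The generalized KYP lemma [1, 2] turns a frequency domain inequality on a finite interval into a linear matrix inequality with an additional multiplier $Q\ge0$. Its time domain meaning was found in [3], and Fradkov [4] derived that result from an S-procedure with conic constraints. Consider the system
$$\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad x\in\mathbb C^n,\ u\in\mathbb C^m,\tag{1}$$
and the interval $\Omega=[-1,1]$. Any other bounded interval reduces to it by modulation and a change of time scale. An inequality on $\Omega$ is equivalent to dissipativity along the *slow* trajectories, those with
$$\int_0^\infty\dot x\dot x^*dt\le\int_0^\infty xx^*dt.\tag{2}$$
In particular, the peak gain
$$\gamma=\max_{\omega\in\Omega}\|C(j\omega I-A)^{-1}B+D\|$$
is the $\mathcal L_2$ gain over slow trajectories. The constraint (2) does not involve the output.

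The classical S-procedure for integral forms [5] deals with finitely many scalar constraints. If the output is known, one is enough: the trace of (2) against the optimal $Q$. Finding this $Q$, however, means solving the original problem. We ask what is lost when (2) is replaced by a few scalar or small matrix constraints that, like (2), serve all outputs.

Two earlier results are related to this question. Du and Benner [6] bound $\gamma$ from above by ordinary $H_\infty$ norms of transformed systems. Aubrun and Szarek [7] show that a polytope approximating the unit trace positive semidefinite $n\times n$ matrices within a constant factor needs $e^{\Theta(n)}$ vertices, which might suggest that no small family of constraints is useful. We know of no earlier dimension-free guarantee or lower bound for the present question.

In this paper it is shown that there is a threshold. For controllable systems without poles on $j\Omega$, one scalar constraint gives the factor $\sqrt3$, while every fixed factor in $(1,\sqrt3)$ takes $e^{\Theta(n)}$ static scalar constraints in the worst case. For single-input systems the threshold is $\sqrt2$.

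Section 2 defines the class of constraints and prepares the examples. Section 3 contains the upper and lower bounds.

The following notation is used. $M^*$ is the conjugate transpose, $\operatorname{Re}M$ is the entrywise real part, $|\cdot|$ is the Euclidean norm, and $\partial=d/dt$. For signals, $\|\cdot\|$ is the norm of $\mathcal L_2[0,\infty)$. A *trajectory* is a solution $z=(x,u)\in\mathcal L_2$ with $x(0)=0$, and its *Gramian* is $\Gamma=\int_0^\infty zz^*dt$. The energies $\|y\|^2$ and $\|u\|^2$ are linear functions of $\Gamma$, denoted $\mathcal E_y(\Gamma)$ and $\mathcal E_u(\Gamma)$. A *harmonic* of frequency $\omega\in\mathbb R$ is a vector $z=(x,u)$ with $j\omega x=Ax+Bu$. The Fourier transform of a trajectory is a harmonic at almost every frequency.

## 2. Conic constraints

Throughout, we assume:

**(H)** The pair $(A,B)$ is controllable and $A$ has no eigenvalues in $j\Omega$.

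**Definition 1.** A *constraint of size $k$* is an inequality $L(\Gamma)\ge0$, where $L$ is a real-linear map from Hermitian matrices to Hermitian $k\times k$ matrices. It is *admissible* if $L(zz^*)\ge0$ for all harmonics with frequency in $\Omega$.

A *family of type $(N,k,\nu)$* consists of $N\ge1$ admissible constraints of size at most $k$ for the system (1) extended by a filter
$$\dot\eta=A_f\eta+B_fz,\qquad \eta(0)=0,\qquad \eta\in\mathbb C^\nu,$$
with $A_f$ Hurwitz. The family is *static* if $\nu=0$.

The *loss* of a family is the least $K\le\infty$ such that $\|y\|\le K\gamma\|u\|$ for all outputs $y=Cx+Du$, of any dimension, and all trajectories satisfying the constraints.

The inequality (2) is a family of type $(1,n,0)$ with loss $1$. Admissibility only asks that no harmonic motion with frequency in $\Omega$ be excluded.

**Example 1.** Given positive integers $\kappa_1,\dots,\kappa_m$ and $0<\alpha\le1/\max\kappa_i$, consider $m$ independent chains of first order lags,
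$$(1+\alpha\partial)^{\kappa_i}\xi_i=u_i,\qquad i=1,\dots,m.$$
The state consists of the derivatives $\xi_i^{(l)}$, $l<\kappa_i$. This system is real, stable and controllable.

As coordinates of $z$ we take $\xi_i^{(l)}$, $0\le l\le\kappa_i$. The harmonics are then $Z(\omega)\xi$, $\xi\in\mathbb C^m$, with coordinates $(j\omega)^l\xi_i$. For $a\in\mathbb R^m$, let $z_\infty(a)$ be the vector with $\xi_i^{(\kappa_i)}=2^{1-\kappa_i}a_i$ and all other coordinates zero. It is a limit of harmonics as $\omega\to\infty$. We have
$$|\xi|^2\le|u|^2\le e^\alpha|\xi|^2\ \text{ at }Z(\omega)\xi,\ \omega\in\Omega;\qquad |u|\le\alpha|a|\ \text{ at }z_\infty(a).\tag{3}$$

Let $\mathcal C$ be the closed convex cone generated by the matrices $\operatorname{Re}zz^*$, where $z$ is a harmonic of any frequency. It contains $z_\infty(a)z_\infty(a)^{\mathsf T}$, the Gramians of real trajectories, and the real matrix
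$$\Gamma_0=\frac1{2\pi m}\int_0^{2\pi}Z(\cos\theta)Z(\cos\theta)^*d\theta .$$

On real matrices, an admissible scalar constraint has the form $s(\Gamma)=\operatorname{tr}M\Gamma$ with $M$ real symmetric. The conjugate of a harmonic of frequency $\omega$ is a harmonic of frequency $-\omega$, so
$$S(\omega):=Z(\omega)^*MZ(\omega)\ge0\qquad(\omega\in\Omega).$$
The diagonal entry $S_{ii}$ is an even real polynomial of degree at most $2\kappa_i$. We call $s$ *normalized* if it is admissible and $s(\Gamma_0)=1$.

The first lemma reduces lower bounds to the study of one scalar constraint. It combines the time shifts of [4, 5] with a net argument of the kind used in [7].

**Lemma 1.** *In Example 1, let $\Gamma$ be a random element of $\mathcal C$ and let $0<\delta\le\Lambda$. Suppose that*
$$\mathbb P\{\delta\le s(\Gamma)\le\Lambda\}\ge1-\beta$$
*for every normalized $s$. Let a family of type $(N,k,0)$ have loss at most $K<\infty$. Then, with probability at least $1-N(24\Lambda/\delta)^{2k}\beta$,*
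$$\mathcal E_y(\Gamma)\le K^2\mathcal E_u(\Gamma)\quad\text{simultaneously for all outputs with }\gamma\le1.\tag{4}$$

*Proof.* Take a real $\chi\in C_c^\infty(0,1)$ with $\|\chi\|=1$, and let $\omega\ne0$. As $\epsilon\to0$, the Gramian of the trajectory
$$\xi(t)=\sqrt{2\epsilon}\,\chi(\epsilon t)\operatorname{Re}(\xi_0e^{j\omega t})$$
tends to $\operatorname{Re}zz^*$, where $z=Z(\omega)\xi_0$. Gramians add when trajectories are shifted to have disjoint supports. Hence every element of $\mathcal C$ is a limit of Gramians of real trajectories.

Let $L$ be one of the constraints, and suppose $L(\Gamma_0)v=0$. The polynomial $S$ of the scalar constraint $v^*Lv$ then vanishes on $\Omega$. Since $L(\operatorname{Re}zz^*)\ge0$, we get $L(\operatorname{Re}zz^*)v=0$ for $z=Z(\omega)\xi$, $\omega\in\Omega$. This identity is polynomial in $\omega$, so $L(\cdot)v=0$ on all of $\mathcal C$. After removing this common kernel and applying a congruence, we may assume $L(\Gamma_0)=I$. Then $v^*Lv$ is normalized for every unit vector $v$.

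For $\epsilon=\delta/(8\Lambda)$, choose an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^{2k}$ points. If $\delta\le v^*L(\Gamma)v\le\Lambda$ on the net, then $\|L(\Gamma)\|\le\Lambda+2\epsilon\|L(\Gamma)\|$. It follows that $\|L(\Gamma)\|\le2\Lambda$ and
$$L(\Gamma)\ge(\delta-4\epsilon\Lambda)I>0.$$
By the union bound, this holds for all $N$ constraints with the stated probability. Real trajectories with Gramians close to $\Gamma$ then satisfy the constraints, and (4) follows in the limit. ∎

We also need two facts about polynomials. The *nodes of order $\kappa$* are $\phi_l=(2l+1)\pi/\kappa$, $0\le l<\kappa$, regarded modulo $2\pi$. The points $\omega_l=\cos(\phi_l/2)$ are the zeros of the Chebyshev polynomial of degree $\kappa$. Part (b) below is a version of results of Halász, Totik–Varjú and Andrievskii–Blatt on polynomials with prescribed zeros, see [8]. A direct proof is included.

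**Lemma 2.** *(a) Let $S$ be an even real polynomial of degree at most $2\kappa$, nonnegative on $\Omega$. Let $\bar S$ be the mean of $S(\cos\theta)$, and let $\hat S$ be $4^{1-\kappa}$ times the coefficient of $\omega^{2\kappa}$. Then*
$$|\hat S|\le2\bar S,\qquad\frac1\kappa\sum_lS(\omega_l)\le2\bar S,\qquad-\hat S\le\Big(\frac1\kappa\sum_l\sqrt{S(\omega_l)}\Big)^2.$$

*(b) Let $\kappa\ge5$. Let $\mathcal N$ be a set of nodes that is invariant under $\phi\mapsto-\phi$ and contains no five cyclically consecutive nodes. Then there is a real polynomial $g(\zeta)=\sum_{l<\kappa}g_l\zeta^l$ such that $|g|\le1$ on the unit circle, $g(e^{j\phi})=0$ for $\phi\in\mathcal N$, and $g_0^2\ge1-8|\mathcal N|/\kappa$.*

*Proof.* (a) By the Fejér–Riesz theorem, $S(\cos(\phi/2))=|\psi(e^{j\phi})|^2$ for a real polynomial $\psi=\sum_{l\le\kappa}\psi_l\zeta^l$. Thus $\bar S=\sum\psi_l^2$ and $\hat S=4\psi_0\psi_\kappa$. At the nodes $\zeta^\kappa=-1$, so the means of $\psi$ and $|\psi|^2$ over the nodes are $\psi_0-\psi_\kappa$ and $\bar S-2\psi_0\psi_\kappa$. The claims follow from $2|\psi_0\psi_\kappa|\le\bar S$ and $-4\psi_0\psi_\kappa\le(\psi_0-\psi_\kappa)^2$.

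(b) The Fejér kernels
$$\Psi_l(\phi)=\frac{\cos^2(\kappa\phi/2)}{\kappa^2\sin^2((\phi-\phi_l)/2)}$$
have degree $\kappa-1$ and mean $1/\kappa$, and their sum is $1$. Hence $R=\sum_{\phi_l\notin\mathcal N}\Psi_l$ is even, takes values in $[0,1]$ and vanishes on $\mathcal N$. Let $g$ be its real Fejér–Riesz factor without zeros in the open disc. Then $\ln g_0^2$ is the mean of $\ln R$.

Divide the circle into the cells $|\phi-\phi_l|\le\pi/\kappa$. If $\phi_l\notin\mathcal N$, then $R\ge\Psi_l\ge4/\pi^2$ on the cell, so $\ln R\ge-\frac{\pi^2}4(1-R)$ there. The mean of $1-R$ over the circle is $|\mathcal N|/\kappa$.

If $\phi_l\in\mathcal N$, some node at most two steps away is outside $\mathcal N$. On the cell this gives $R\ge(2/(5\pi))^2\cos^2(\kappa\phi/2)$, so the mean of $\ln R$ over the cell is at least $-2\ln(5\pi)$. Altogether,
$$\ln g_0^2\ge-\big(\pi^2/4+2\ln(5\pi)\big)|\mathcal N|/\kappa\ge-8|\mathcal N|/\kappa.\qquad∎$$

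## 3. Constrained gain

We first recall the known result in the form in which it is needed.

**Theorem 1** [2, 3, 4]. *Assume (H), and let $\Pi$ be Hermitian. The following are equivalent.*

*(i) $z^*\Pi z\le0$ for all harmonics with frequency in $\Omega$.*

*(ii) $\int_0^\infty z^*\Pi z\,dt\le0$ for all trajectories satisfying (2).*

*(iii) There is $Q\ge0$ such that $z^*\Pi z+(1-\omega^2)x^*Qx\le0$ for all harmonics of all real frequencies $\omega$.*

Statement (iii) is the matrix inequality of [2] evaluated on harmonics. By Theorem 1, a static constraint is admissible exactly when it follows from (2). A static family with loss $K$ therefore gives a constrained gain between $\gamma$ and $K\gamma$.

The next theorem shows how much of Theorem 1 survives with scalar constraints.

**Theorem 2.** *Assume (H).*

*(a) There is an $m\times n$ matrix $F$, depending only on $(A,B)$, such that the single scalar constraint*
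$$\|F\dot x\|\le\|Fx\|\tag{5}$$
*has loss at most $\sqrt3$. If $m=1$, its loss is at most $\sqrt2$.*

*(b) For $0<\varepsilon\le1$ there are at most $(69/\varepsilon)^n$ vectors $f_i$ such that the constraints $\|f_i^*\dot x\|\le\|f_i^*x\|$ have loss at most $\sqrt{1+\varepsilon}$.*

No family of moderate complexity improves the constants in (a).

**Theorem 3.** *(a) For every $K\in[1,\sqrt2)$ there is $c>0$ with the following property. For all sufficiently large $n$ there is a real, stable, controllable single-input system of order $n$ for which every family of type $(N,k,0)$ with loss at most $K$ satisfies*
$$k+\ln N\ge cn.$$

*(b) For every $K\in[1,\sqrt3)$ there is $c>0$ with the following property. For all sufficiently large $n$ there is a real, stable, controllable system of order $n$, with a number of inputs proportional to $n$, for which every family of type $(N,k,\nu)$ with loss at most $K$ satisfies*
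$$\nu+k+\ln N\ge cn.$$

The outputs and trajectories that establish these bounds are real. For scalar constraints the two theorems give the following alternative.

**Corollary 1.** *Let $N(K,n)$ be the least $N$ such that every system of order $n$ satisfying (H) has a family of type $(N,1,0)$ with loss at most $K$. Then $N(K,n)=1$ for $K\ge\sqrt3$, and $\ln N(K,n)=\Theta(n)$ as $n\to\infty$ for each fixed $K\in(1,\sqrt3)$. For single-input systems the same holds with $\sqrt2$ in place of $\sqrt3$.*

### Proof of Theorem 2(a)

The controller form [9] provides indices $\kappa_i\ge0$ and polynomial matrices $X(\omega)$, $U(\omega)$ with these properties:

- The harmonics of frequency $\omega$ are the vectors $(X(\omega)\xi,U(\omega)\xi)$, $\xi\in\mathbb C^m$.
- Column $i$ of $U$ has degree at most $\kappa_i$.
- The products $FX$, with $F$ constant, are exactly the polynomial matrices whose column $i$ has degree less than $\kappa_i$ for every $i$.

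By (H), $U$ is invertible on $\Omega$. Put
$$\omega=\frac{\zeta+\zeta^{-1}}2,\qquad\rho=\frac{\zeta^{-1}-\zeta}2,\qquad\Delta(\zeta)=\operatorname{diag}(\zeta^{\kappa_i}),$$
so that $\rho^2=\omega^2-1$.

*Construction of $F$.* The matrix $U_1=U(\omega)\Delta$ is a polynomial in $\zeta$, invertible on the unit circle. By the matrix Fejér–Riesz theorem, $U_1^*U_1=H_1^*H_1$ on the circle, where $H_1$ is a polynomial matrix invertible in the closed disc.

The function $J=U_1H_1^{-1}$ is analytic in the closed disc and unitary on the circle, where $H_1=J^*U_1$. Hence column $i$ of $H_1$ has degree at most $2\kappa_i$. Column $i$ of $H=H_1\Delta^{-1}$ therefore contains only powers $\zeta^l$ with $|l|\le\kappa_i$. Splitting $H$ into its even and odd parts under $\zeta\mapsto1/\zeta$ gives
$$H(\zeta)=T(\omega)+\rho FX(\omega),\qquad H(1/\zeta)=T(\omega)-\rho FX(\omega),$$
with $T$ polynomial and $F$ constant. This defines $F$.

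For a harmonic, write $w=T(\omega)\xi$ and $v=Fx$. On the circle $H^*H=U^*U$. Averaging this identity over $\zeta$ and $1/\zeta$ gives
$$|w|^2+(1-\omega^2)|v|^2=|u|^2.\tag{6}$$
Being polynomial in $\omega$, (6) holds for all real $\omega$.

*The factor $\sqrt3$.* By homogeneity it suffices to consider an output with $\gamma\le1$. We claim that all harmonics satisfy
$$|y|^2+2(1-\omega^2)|v|^2\le3|u|^2.\tag{7}$$
For $\omega\in\Omega$ this follows from $|y|\le|u|$ and (6).

For the other frequencies, put
$$\Phi(\zeta)=(CX+DU)(\omega)H(\zeta)^{-1},\qquad\Theta(\zeta)=H(1/\zeta)H(\zeta)^{-1}.$$
Since $H^{-1}=\Delta H_1^{-1}$, the degree bounds show that both functions are analytic in the closed disc. On the circle, $\|\Phi\|\le1$, $\Theta$ is unitary, and
$$\Phi=\tilde\Phi\Theta,\qquad\text{where }\tilde\Phi(\zeta)=\Phi(\bar\zeta).$$

A real frequency with $|\omega|>1$ corresponds to a real point $\zeta_0\ne0$ of the open disc. Let $\Phi_0,\Theta_0$ be the values at $\zeta_0$, and let $\langle\cdot\rangle$ be the Poisson mean at $\zeta_0$. This mean is invariant under $\zeta\mapsto\bar\zeta$, so $\langle\tilde\Phi\rangle=\langle\tilde\Phi\Theta\rangle=\Phi_0$.

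For $b=H(\zeta_0)\xi=w+\rho v$ we have $\Phi_0b=y$ and $b+\Theta_0b=2w$. Therefore
$$4|y|^2=\big|\langle\tilde\Phi(b+\Theta b)\rangle\big|^2\le\langle|b+\Theta b|^2\rangle=2\operatorname{Re}b^*(b+\Theta_0b)=4\operatorname{Re}b^*w.$$
Together with (6), this gives
$$|y|^2\le|w|^2+|\rho||v||w|\le\tfrac32|w|^2+\tfrac12\rho^2|v|^2=\tfrac32|u|^2+2(\omega^2-1)|v|^2,$$
which proves (7). By Parseval's identity, every trajectory satisfies
$$\|y\|^2+2\big(\|Fx\|^2-\|F\dot x\|^2\big)\le3\|u\|^2 .$$
Hence the loss of (5) is at most $\sqrt3$.

*The factor $\sqrt2$.* For $m=1$ we have $|y|\le|w|$ outside $\Omega$. This is the classical extremal property of the Chebyshev–Markov rational functions, see [10]. In the present notation it is proved as follows.

On the circle $\Theta(\bar\zeta)=\overline{\Theta(\zeta)}$. Thus $\Theta_0$ is real, and for $l\ge1$
$$\langle\Phi\bar\Theta^l\rangle=\langle\tilde\Phi\Theta^l\rangle=\Phi_0\Theta_0^{l-1}.$$
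For $0<r<1$, the positive function $W=1+\sum_{l\ge1}r^l(\Theta^l+\bar\Theta^l)$ therefore satisfies
$$\langle\Phi W\rangle=\Phi_0\frac{1+r}{1-r\Theta_0},\qquad\langle W\rangle=\frac{1+r\Theta_0}{1-r\Theta_0}.$$
Since $|\Phi|\le1$, letting $r\to1$ gives $2|\Phi_0|\le1+\Theta_0$, whence $|y|\le|w|$.

By (6) we now have $|y|^2+(1-\omega^2)|v|^2\le2|u|^2$ at all frequencies. Parseval's identity completes the proof. ∎

### Proof of Theorem 2(b)

This part combines John's choice of scaling with a polyhedral approximation of exponential size. The existence of such an approximation is known [7], and we obtain it here by random rounding.

Let $\mathcal Q$ be the set of $Q\ge0$ such that $(1-\omega^2)x^*Qx\le|u|^2$ for all harmonics with frequency in $\Omega$. By (H), this convex set is compact and contains a positive definite matrix. Choose state coordinates in which its element of largest determinant is $I$. Differentiating the determinant at $I$ shows that $\operatorname{tr}Q\le n$ on $\mathcal Q$.

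Let $f_i$ be the points of norm at most $3$ in the lattice $\sqrt{2\varepsilon/n}\,(\mathbb Z+j\mathbb Z)^n$. The lattice cubes centered at these points lie in the ball of radius $4$. Comparing volumes, their number is at most $(8\pi e/\varepsilon)^n\le(69/\varepsilon)^n$.

Given a unit vector $v$, round its real and imaginary coordinates to neighboring lattice values, independently and without bias. The result $f$ is one of the $f_i$, and
$$vv^*\le\mathbb Eff^*\le vv^*+(\varepsilon/n)I.$$
Applying this to the eigenvectors of any $Q\in\mathcal Q$, we obtain $Q'=\sum\tau_if_if_i^*$ with $\tau_i\ge0$ and $Q\le Q'\le Q+\varepsilon I$.

If $\gamma\le1$, Theorem 1 gives $Q\ge0$ with $|y|^2+(1-\omega^2)x^*Qx\le|u|^2$ for all harmonics. In particular $Q\in\mathcal Q$. Using $I\in\mathcal Q$ for $|\omega|\le1$, and $Q'\ge Q$ for $|\omega|>1$, we get
$$|y|^2+(1-\omega^2)x^*Q'x\le(1+\varepsilon)|u|^2 .$$
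It remains to apply Parseval's identity. ∎

### Proof of Theorem 3(a)

The Gramian used below combines a very high frequency with a sparse random set of frequencies in $\Omega$. The output is chosen after this set has been drawn.

Fix an integer $h\ge8$ such that $\delta=1/h$ satisfies $K^2<2-26\delta$. Take Example 1 with $m=1$, $\kappa_1=n\ge h$ and $\alpha=1/n$.

*The random Gramian.* Split $\{0,\dots,n-1\}$ into blocks $J_b$ of consecutive indices, with $h\le|J_b|<2h$. Choose $l_b\in J_b$ uniformly and independently. Using the nodes of order $n$, put
$$\Gamma_1=\sum_b\frac{|J_b|}n\operatorname{Re}Z(\omega_{l_b})Z(\omega_{l_b})^*,\qquad\Gamma=\Gamma_1+z_\infty(1)z_\infty(1)^{\mathsf T}+4\delta\Gamma_0.$$

Let $s$ be normalized. Then $\bar S=1$ and $s(\Gamma)=s(\Gamma_1)+\hat S+4\delta$. By Lemma 2(a),
$$s(\Gamma)\le4h+2+4\delta\le5/\delta .$$

For the lower bound, consider the independent nonnegative variables $V_b=|J_b|\sqrt{S(\omega_{l_b})}/n$. By Lemma 2(a),
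$$\sigma:=\sum_b\mathbb EV_b\le\sqrt2,\qquad\sigma^2\ge-\hat S,\qquad\sum_b\mathbb EV_b^2\le4h/n.$$
Markov's inequality and the bound $e^{-t}\le1-t+t^2/2$, $t\ge0$, give
$$\mathbb P\Big\{\sum_b V_b\le\sigma-\delta\Big\}\le\inf_{\tau>0}e^{-\tau\delta+2h\tau^2/n}=e^{-\delta^3n/8}.$$
Outside this event, the Cauchy–Schwarz inequality yields
$$s(\Gamma_1)\ge\Big(\sum_b V_b\Big)^2\ge\sigma^2-2\sigma\delta\ge-\hat S-3\delta,$$
so that $s(\Gamma)\ge\delta$.

Suppose that a family of type $(N,k,0)$ has loss at most $K$ and
$$\ln N+2k\ln(120/\delta^2)<\delta^3n/8.\tag{8}$$
By Lemma 1, some realization of $\Gamma$ satisfies (4). Fix it.

*The output.* The set $\mathcal N=\{\pm\phi_{l_b}\}$ has at most $2\delta n$ elements. Five consecutive nodes meet at most two blocks, so they contain at most two chosen nodes and, likewise, at most two reflected ones. Lemma 2(b) gives $g$ with $g_0^2\ge1-16\delta$. Define polynomials $q$ and $P$ by
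$$\sin\theta\;q(\cos\theta)=\sum_{l<n}g_l\sin(n-2l)\theta,\qquad P(\omega)=1-(1-\omega^2)q(\omega)^2.$$

The sum has modulus at most $|g(e^{2j\theta})|$. Hence $0\le P\le1$ on $\Omega$ and $P(\omega_{l_b})=1$ for all $b$. Also $P\ge1$ outside $\Omega$. The polynomial $q$ has the parity of $n-1$ and leading term $2^{n-1}g_0\omega^{n-1}$. Thus $P$ is even and $\hat P=g_0^2$.

By spectral factorization, $P(\omega)=|p(j\omega)|^2$ for a real polynomial $p$ of degree $n$. By (3), the output $y=p(\partial)\xi$ has $\gamma\le1$, and for large $n$
$$\mathcal E_y(\Gamma)\ge1+g_0^2\ge2-16\delta,\qquad\mathcal E_u(\Gamma)\le(1+4\delta)e^{1/n}+n^{-2}\le1+5\delta.$$
Now (4) gives $K^2\ge2-26\delta$, a contradiction. Hence (8) fails, which proves the claim. ∎

### Proof of Theorem 3(b)

The additional unit in $K^2$ comes from a phenomenon found by Dette [11]. Consider polynomials of distinct degrees whose squares sum to at most $1$ on an interval. The squares of their leading coefficients, measured against those of the Chebyshev polynomials, can sum to almost $2$. We need a version in which these relative coefficients are equal.

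*The polynomials.* Fix $0<\delta\le1/10$ with $K^2<3-22\delta$, an odd integer $h\ge8/\delta$, and an integer $d\ge2h/\delta$. Apply Lemma 2(b) with order $h$ and $\mathcal N=\{\pi\}$, and replace $g(\zeta)$ by $g(-\zeta)$. Then $g(1)=0$ and $g_0^2\ge1-\delta$. Bernstein's inequality gives $|g(e^{2j\theta})|\le2h|\sin\theta|$.

From now on $\kappa$ runs over $h,\dots,h+d-1$. Put
$$q_\kappa(\cos\theta)=\lambda\operatorname{Re}\big(e^{-j\kappa\theta}g(e^{2j\theta})\big),\qquad\lambda=(d/2+h)^{-1/2}.$$
The polynomial $q_\kappa$ has the parity of $\kappa$ and leading term $\lambda g_02^{\kappa-1}\omega^\kappa$. So there is a real polynomial $p_\kappa$, with the same leading coefficient, such that $p_\kappa(j\omega)=j^\kappa q_\kappa(\omega)$.

Summing a geometric progression, we find for $\omega=\cos\theta$ that
$$\sum_\kappa|p_\kappa(j\omega)|^2\le\lambda^2\Big(\frac d2+\frac{|g(e^{2j\theta})|^2}{2|\sin\theta|}\Big)\le1,\qquad\text{while}\quad d\lambda^2g_0^2\ge2(1-2\delta).\tag{9}$$

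*The system and the filter.* Let $\mu=\lfloor n/(2\sum_\kappa\kappa)\rfloor$ and $r=\lfloor\delta^2\mu\rfloor$. Take Example 1 with $\alpha=1/n$ and $2\mu$ chains of each length $\kappa$. Add chains of length one to make the order $n$; these are kept at rest.

Both $\mu$ and $r$ grow linearly with $n$. It therefore suffices to show that no family with loss at most $K$ satisfies
$$2\nu(h+d)\le\mu,\qquad4N(120/\delta)^{2k}\le e^{\delta^2r/128}.\tag{10}$$

Suppose that one does. Collect the chains of length $\kappa$ into a vector $\xi_\kappa\in\mathbb R^{2\mu}$. The filter is driven by
$$B_fz=\sum_\kappa\sum_{l\le\kappa}B_{\kappa l}\xi_\kappa^{(l)},$$
where each $B_{\kappa l}$ has $\nu$ complex rows. By (10), for each $\kappa$ the matrices $B_{\kappa l}$ have a common real kernel of dimension at least $\mu$. Restrict $\xi_\kappa$ to a $\mu$-dimensional subspace of this kernel, and use orthonormal coordinates there.

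The filter now stays at rest. We obtain Example 1 with $\mu$ chains of each length, together with a static admissible family. Its loss is still at most $K$, because outputs extend to the original system by orthogonal projection, without change of $\gamma$. We work with this subsystem and write $m=d\mu$.

*The random Gramian.* Let $G$ be an $m\times r$ matrix of independent standard real Gaussian entries, with columns $a_b$ and $\mu\times r$ blocks $G_\kappa$. Let $Z_i$ be column $i$ of $Z$, and let $\omega_{il}$ be the points $\omega_l$ of order $\kappa_i$. Put
$$\Gamma_1=\frac1m\sum_{i=1}^m\frac1{\kappa_i}\sum_l\operatorname{Re}Z_i(\omega_{il})Z_i(\omega_{il})^*,\qquad\Gamma_\infty=\frac1{mr}\sum_{b=1}^rz_\infty(a_b)z_\infty(a_b)^{\mathsf T},$$
and $\Gamma=\Gamma_1+\Gamma_\infty+2\delta\Gamma_0$.

Let $s$ be normalized, so that $\sum_i\bar S_{ii}=m$. Define the real symmetric matrix $\hat S$ by $s(z_\infty(a)z_\infty(a)^{\mathsf T})=a^{\mathsf T}\hat Sa$. Its diagonal entries are the numbers that Lemma 2(a) associates with the polynomials $S_{ii}$. That lemma and the Cauchy–Schwarz inequality give
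$$0\le s(\Gamma_1)+\tfrac1m\operatorname{tr}\hat S\le4.\tag{11}$$

Extracting the highest Fourier coefficient of each entry of $S(\cos\theta)$, we get
$$\hat S=\frac2\pi\int_0^{2\pi}\Delta(je^{-j\theta})\,S(\cos\theta)\,\Delta(-je^{-j\theta})\,d\theta ,$$
where again $\Delta(\zeta)=\operatorname{diag}(\zeta^{\kappa_i})$. The outer factors are unitary and $S\ge0$. Hence the trace norm of $\hat S$ is at most $4m$.

Diagonalizing $\hat S$ gives $s(\Gamma_\infty)=\sum c_i\chi_i$. Here $\sum c_i=\operatorname{tr}\hat S/m$, $\sum|c_i|\le4$, and the $r\chi_i$ are independent chi-square variables with $r$ degrees of freedom. We have $\mathbb Ee^{\tau(\chi_i-1)}\le e^{2\tau^2/r}$ for $|\tau|\le r/4$. The exponential Markov inequality with parameter $\pm\delta r/64$ therefore gives
$$\mathbb P\big\{|s(\Gamma_\infty)-\tfrac1m\operatorname{tr}\hat S|\ge\delta\big\}\le2e^{-\delta^2r/128}.$$
Outside this event, (11) yields $\delta\le s(\Gamma)\le5$. By Lemma 1 and (10), the inequality (4) holds with probability at least $1/2$.

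The singular values of a standard Gaussian $\mu\times r$ matrix lie within $\sqrt r+t$ of $\sqrt\mu$ with probability at least $1-2e^{-t^2/2}$ [12, Theorem II.13]. Take $t=\delta\sqrt\mu$. For large $n$ there is then a realization for which (4) holds and all singular values of all the $G_\kappa$ lie in $[(1-2\delta)\sqrt\mu,(1+2\delta)\sqrt\mu]$. Fix it.

*The output.* Write $G_\kappa=O_\kappa R_\kappa$, where $O_\kappa^{\mathsf T}O_\kappa=I_r$ and $R_\kappa=(G_\kappa^{\mathsf T}G_\kappa)^{1/2}$. Let $y$ have the components
$$y_0=\sum_\kappa p_\kappa(\partial)O_\kappa^{\mathsf T}\xi_\kappa,\qquad y_\kappa=(I-O_\kappa O_\kappa^{\mathsf T})\xi_\kappa .$$
For harmonics with frequency in $\Omega$, (9) gives $|y_0|^2\le\sum_\kappa|O_\kappa^{\mathsf T}\xi_\kappa|^2$. Thus $|y|\le|\xi|\le|u|$, and $\gamma\le1$.

The components $y_\kappa$ give $\mathcal E_y(\Gamma_1)\ge1-r/\mu\ge1-\delta$. The component $y_0$ gives
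$$\mathcal E_y(\Gamma_\infty)=\frac{\lambda^2g_0^2}{mr}\operatorname{tr}\Big[\Big(\sum_\kappa R_\kappa\Big)^2\Big]\ge d\lambda^2g_0^2(1-2\delta)^2\ge2-12\delta .$$
Finally, by (3), for large $n$
$$\mathcal E_u(\Gamma)\le(1+2\delta)e^{1/n}+4n^{-2}\le1+3\delta.$$
Now (4) gives $K^2\ge(3-13\delta)/(1+3\delta)\ge3-22\delta$, contrary to the choice of $\delta$. ∎

## 4. Conclusions

For gain analysis on an interval under (H), the worst-case advantage of the matrix constraint (2) over one well chosen static scalar constraint is exactly $\sqrt3$, about 4.8 dB. With one input it is exactly $\sqrt2$, about 3 dB. No fixed part of this advantage can be recovered for all systems by subexponentially many static constraints of size $o(n)$. In this sense the size $n$ of the constraint in the conic S-procedure is of the right order, even when only an approximation below the threshold is required.

Two cases are not settled here: the threshold for a fixed number $m\ge2$ of inputs, and the effect of filters when $m=1$.

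## References

[1] T. Iwasaki, G. Meinsma, M. Fu. Generalized S-procedure and finite frequency KYP lemma. *Math. Probl. Eng.* 6 (2000), 305–320.

[2] T. Iwasaki, S. Hara. Generalized KYP lemma: unified frequency domain inequalities with design applications. *IEEE Trans. Automat. Control* 50 (2005), 41–59.

[3] T. Iwasaki, S. Hara, A. L. Fradkov. Time domain interpretations of frequency domain inequalities on (semi)finite ranges. *Systems Control Lett.* 54 (2005), 681–691.

[4] A. L. Fradkov. Conic S-procedure and constrained dissipativity. arXiv:math/0509718.

[5] A. Megretski, S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control* 3 (1993), 301–319.

[6] X. Du, P. Benner. Finite-frequency model order reduction of linear systems via parameterized frequency-dependent balanced truncation. arXiv:1602.04408.

[7] G. Aubrun, S. Szarek. Dvoretzky's theorem and the complexity of entanglement detection. *Discrete Analysis* (2017); arXiv:1510.00578.

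[8] V. Totik. Polynomials with zeros and small norm on curves. *Proc. Amer. Math. Soc.* 140 (2012), 3531–3539.

[9] T. Kailath. *Linear Systems.* Prentice-Hall, 1980.

[10] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.

[11] H. Dette. A note on some peculiar nonlinear extremal phenomena of the Chebyshev polynomials. arXiv:math/9406222.

[12] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001, 317–366.
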